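\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{Bimatrix Nash Equilibrium Is PPAD-Complete\\ Even When Every Equilibrium Is Socially Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ and $C$ be the payoff matrices of a bimatrix game. For a pair of mixed strategies $p=(x,y)$, write $R[p]=x^TRy$ and $C[p]=x^TCy$. Call the game {\it fully efficient} if every Nash Equilibrium (NE), pure or mixed, maximizes $R[p]+C[p]$, so that the price of anarchy is exactly one. Every NE of such a game is supported on a constant-sum submatrix, and one may hope to find an NE by linear programming. We prove the following.

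$\bullet$ Finding an NE of a fully efficient bimatrix game is PPAD-complete. So is finding a $1/n$-approximate NE when the game is $n\times n$ with payoffs in $[0,1]$. This holds even if $R+C\leq 1$ entrywise and every NE pays each player exactly $1/2$. In such games Kalantari's Trilinear Minimax Relaxation has no gap, and every NE solves it.

$\bullet$ Finding an NE of a bipartite polymatrix game with nonnegative costs is PPAD-hard even if every NE gives every player cost zero.

$\bullet$ If every {\it correlated} equilibrium of a rational bimatrix game is Pareto optimal among all distributions on outcomes, then an exact NE can be found in polynomial time.

The hardness proof replaces each Brouwer fixed point of index $-1$ by an attracting set of Euler characteristic $-1$, and realizes that set by equilibria which lose no welfare.
\end{abstract}

\section{Introduction} \label{sec1}

By the Minimax Theorem of von Neumann \cite{Von}, the equilibria of a two-player constant-sum game are the solutions of a pair of linear programs. They are also socially optimal, since all outcomes have the same total payoff. For general $m\times n$ matrices $R=(r_{ij})$ and $C=(c_{ij})$ an equilibrium still exists, by Nash \cite{Nash}, but both properties are lost. Equilibria can be inefficient (see Dubey \cite{Dubey} on how common this is), and finding one is PPAD-complete (Daskalakis, Goldberg and Papadimitriou \cite{DGP}; Chen, Deng and Teng \cite{CDT}).

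Kalantari \cite{Kal} proposed an efficient outcome, computed by linear programming, as a substitute for an equilibrium. Let $S_k$ be the unit simplex in $\mathbb{R}^k$ and $\Delta=S_m\times S_n$. For a probability distribution $Q=(q_{ij})$ on the cells, put $\widehat R[Q]=\sum r_{ij}q_{ij}$ and $\widehat C[Q]=\sum c_{ij}q_{ij}$.

\begin{theorem}[\textnormal{Trilinear Minimax Relaxation (TMR) \cite{Kal}}] \label{TMR}
Let
$$\lambda^*=\min_{\alpha\in S_2}\max_{p\in\Delta}\big(\alpha_1R[p]+\alpha_2C[p]\big),\qquad \lambda_*=\max_{p\in\Delta}\min\{R[p],C[p]\}.$$
Then $\lambda^*=\max_Q\min\{\widehat R[Q],\widehat C[Q]\}\geq\lambda_*$. In particular, no NE pays both players more than $\lambda^*$.
\end{theorem}

A solution of TMR need not resemble an equilibrium, because equilibria may waste welfare. This article asks whether that waste is what separates Nash Equilibrium from linear programming. Suppose the relaxation is as accurate as it can be: $\lambda^*=\lambda_*$, and every NE is an optimal solution of it and maximizes the total payoff. Can an equilibrium then be computed in polynomial time?

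The closest earlier work is by Anagnostides and Sandholm \cite{AS}. They show that approximate equilibria are tractable when full efficiency is certified by a smoothness argument in the sense of Roughgarden \cite{Rough}, with bounded parameters. They also observe that efficiency alone does not help with three or more players, because constant-sum games are then already hard. That observation gives nothing for two players, where constant-sum games are easy. Conitzer and Sandholm \cite{CS} show that it is NP-hard to decide whether a bimatrix game has {\it some} socially optimal equilibrium. This does not apply either, since the difficulty there is to avoid the inefficient equilibria, and our games have none. As far as we know, the two-player question has not been settled.

We prove that the problem remains PPAD-complete, even at inverse-polynomial accuracy (Theorem \ref{main}). Along the way we prove hardness for polymatrix games in which every equilibrium gives every player her best possible outcome (Theorem \ref{polym}). We also show that the answer changes if efficiency is assumed of all correlated equilibria. Then an extension of the linear program behind TMR yields an exact NE in polynomial time (Theorem \ref{corr}).

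The hardness proof has to overcome a topological obstacle. A nondegenerate fully efficient game has only one equilibrium, whereas the standard PPAD-complete problems have many solutions, of both indices $+1$ and $-1$. We represent each solution of index $-1$ by a continuum of efficient equilibria.

Several ideas come from earlier work. Demichelis and Ritzberger \cite{DR} related the index of an attracting set of equilibria to its Euler characteristic. Govindan, Laraki and Pahl \cite{GLP} used Hopf's theorem to remove equilibria of total index zero. Simulating circuits by players, rounding on several shifted grids, and merging many players into two by a zero-sum side game go back to \cite{DGP,CDT}; we need versions that lose no welfare in equilibrium. Theorem \ref{corr} is an application of Myerson's dual reduction \cite{Myerson} (see also \cite{HS,Viossat}).

Section \ref{sec2} states the main theorem and explains the obstacle. Section \ref{sec3} constructs a Brouwer map whose fixed sets all attract. Section \ref{sec4} turns this map into a polymatrix game, and Section \ref{sec5} turns that into a bimatrix game. Section \ref{sec6} gives the algorithm. Final remarks follow.

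\section{Fully Efficient Bimatrix Games} \label{sec2}

A game is {\it fully efficient} if $R[p_*]+C[p_*]=\max_{i,j}(r_{ij}+c_{ij})$ for every NE $p_*$. A player's {\it regret} is the most she can gain by changing her own strategy. A pair $p\in\Delta$ is an {\it $\varepsilon$-NE} if both regrets are at most $\varepsilon$.

\subsection{The Main Theorem} \label{sec2-1}

We reduce from the following problem, which is PPAD-complete by Chen, Deng and Teng \cite[Sections 2.2 and 3]{CDT}. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb{R}^d$ and $\one$ the vector of ones. Put $g_{k-1}=e_k$ for $1\leq k\leq d$, and $g_d=-\one$.

\medskip
\noindent{\sc Brouwer}. A Boolean circuit assigns to each $q\in\{0,\dots,7\}^d$ a vector $g(q)\in\{g_0,\dots,g_d\}$. If $q$ has a zero coordinate, then $g(q)=e_i$ for the largest $i$ with $q_i=0$. If no coordinate is $0$ and some coordinate is $7$, then $g(q)=-\one$. Find $d+1$ vertices of one unit cube that carry all $d+1$ vectors.
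\medskip

We may assume $d\geq5$. Note that $q+g(q)\in[0,7]^d$ for every $q$.

\begin{theorem} \label{main} {\bf (Hardness Under Full Efficiency)}
Fix $\delta>0$. An instance of {\sc Brouwer} can be mapped in polynomial time to rational $n\times n$ matrices $R,C$ with entries in $[0,1]$ such that:

(I) $r_{ij}+c_{ij}\leq1$ for all $i,j$.

(II) For every $\varepsilon\geq0$, every $\varepsilon$-NE $p$ satisfies
$$\big|R[p]-\tfrac12\big|\leq n^\delta\varepsilon,\qquad \big|C[p]-\tfrac12\big|\leq n^\delta\varepsilon .$$
In particular, every NE pays both players $1/2$, and the game is fully efficient.

(III) $\lambda^*=\lambda_*=1/2$, and for every NE $(x_*,y_*)$ the distribution $Q=x_*y_*^T$ attains the maximum in Theorem \ref{TMR}.

(IV) A solution of the instance can be computed in polynomial time from any $1/n$-NE.
\end{theorem}

Finding an exact or approximate NE of an arbitrary bimatrix game is in PPAD. Hence both problems are PPAD-complete under the promise of full efficiency.

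\subsection{The Index Obstacle} \label{sec2-2}

In a nondegenerate bimatrix game every NE has an index $\pm1$, which depends only on the payoffs within its supports, and the indices sum to $1$ (Shapley \cite{Shapley}). Suppose an NE maximizes the total payoff. Then the game restricted to its supports is constant-sum, so the restricted game has a convex set of equilibria. The given NE is isolated in that set, so it is the only element, and its index is $+1$. It follows that {\it a nondegenerate fully efficient game has exactly one NE}.

Finding the equilibrium of a game that has only one is not known to be PPAD-hard; see \cite{Unique}. Our games will therefore be degenerate. The idea is that an attracting {\it set} of fixed points has index equal to its Euler characteristic, which can be negative.

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, $\dist$ refers to this norm, $|\cdot|_1$ is the $\ell_1$ norm, and $t_+=\max\{t,0\}$. We write $\poly$ for a quantity bounded by a fixed polynomial in the size of the {\sc Brouwer} instance. A map is {\it computable} if it can be evaluated exactly at rational points in polynomial time.

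\section{A Brouwer Map with Attracting Fixed Sets} \label{sec3}

\subsection{Replacing a Saddle by an Attractor} \label{sec3-1}

In $\mathbb{R}^4$ let
$$K^+=\{0\},\qquad K^-=\{0\}\cup\bigcup_{1\leq i<j\leq4}[e_i,e_j].$$
The set $K^-$ is a graph with five vertices and six edges, so its Euler characteristic is $-1$. We identify a distribution $\xi$ on $V_0=\{0,1,2,3,4\}$ with the point $(\xi(1),\dots,\xi(4))\in\mathbb{R}^4$. Then $K^-$ consists of the distributions supported on $\{0\}$ or on a two-element subset of $\{1,2,3,4\}$.

Let $\mathcal W=\{u:\dist(u,K^-)\leq1/20\}$ and define $r:\mathcal W\to K^-$ as follows. If $\|u\|\leq1/20$, put $r(u)=0$. Otherwise let $t$ be the third largest coordinate of $u$, and put
$$r(u)_k=\frac{(u_k-t)_+}{\sum_{l=1}^4(u_l-t)_+}.$$
In the second case the largest coordinate is at least $9/20$ and $t\leq1/20$, so the denominator is at least $2/5$. Thus $r$ is Lipschitz and computable, and it is the identity on $K^-$. Viewing $r(\xi)$ as a distribution, we also have
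\begin{equation} \label{heavy}
r(\xi)(v)\geq\xi(v)\quad\text{if $\xi\in\mathcal W$ is a distribution and $v\in V_0$ maximizes $\xi(v)$.}
\end{equation}
Indeed, in the first case $v=0$ and $r(\xi)(0)=1$. In the second case $\xi(0)\leq1/5$, so $v\neq0$. If $a\geq a'\geq t\geq0$ are the three largest coordinates, then $(a-t)/(a+a'-2t)\geq a/(a+a')\geq a$.

In any dimension, let $J$ be the matrix that exchanges the first two coordinates.

\begin{lemma} \label{gadget}
There are absolute constants $0<\rho\leq1/40$ and $\rho'>0$, and a computable Lipschitz map $H:\mathbb{R}^4\to\mathbb{R}^4$, such that:

(1) $H(u)=Ju$ if $\|u\|\geq3$.

(2) $H(u)=u-r(u)$ if $\dist(u,K^-)\leq\rho$.

(3) $\|H(u)\|\geq\rho'$ if $\dist(u,K^-)\geq\rho$.
\end{lemma}

\begin{proof}
We use two classical facts. First, if $r$ retracts an open subset of Euclidean space onto a compact polyhedron, then the degree of $u-r(u)$ around that polyhedron is its Euler characteristic. This is a case of the Lefschetz--Hopf theorem \cite[VII.6]{Dold}. Second, a map of degree zero from a sphere to a sphere of the same dimension extends to the ball. This is Hopf's theorem \cite[\S7]{Milnor}.

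Let $\psi_1(u)=\min\{1,(2-40\dist(u,K^-))_+\}$ and
$$H_1(u)=\psi_1(u)\,(u-r(u))+(1-\psi_1(u))\,Ju,$$
where the first term is zero outside $\mathcal W$. On the cube $(-3,3)^4$ the degree of $H_1$ is $\det J=-1$. Within distance $1/40$ of $K^-$ we have $H_1=u-r(u)$, whose zero set is $K^-$ and whose degree is also $-1$. The other zeros therefore form a compact subset of $\Omega=(-3,3)^4\setminus K^-$ of total degree zero.

Perturb $H_1$ on a compact subset of $\Omega$ so that it has finitely many zeros in $\Omega$. Since $K^-$ is a finite graph, $\Omega$ is connected. Hence these zeros lie in the interior of one closed ball smoothly embedded in $\Omega$. On the boundary of that ball the normalized map has degree zero, so by Hopf's theorem the map can be redefined inside the ball without zeros. We obtain a continuous $H_2$ that has no zero in $\Omega$ and equals $H_1$ outside a compact set $Z\subset\Omega$.

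It remains to make the map computable. Let $\psi_2:\mathbb{R}^4\to[0,1]$ be a rational piecewise linear function that equals $1$ on $Z$ and has compact support in $\Omega$. Let $\beta>0$ be the minimum of $\|H_2\|$ on that support. Choose a polynomial map $\Phi$ with rational coefficients that is within $\beta/2$ of $H_2-H_1$ on $[-3,3]^4$, and put $H=H_1+\psi_2\Phi$. Then
$$H-H_2=\psi_2\cdot\big(\Phi-(H_2-H_1)\big),$$
so $H$ has no zero in $\Omega$. Part (1) is clear. Part (2) holds for any rational $\rho\leq1/40$ smaller than the distance from $K^-$ to the support of $\psi_2$. Part (3) follows from (1) and compactness.
\end{proof}

\begin{remark}
We do not exhibit $\psi_2$ and $\Phi$. They are finite objects that do not depend on the instance, and they are built into the reduction as constants.
\end{remark}

\subsection{The Global Map} \label{sec3-2}

Let $L=100(d+1)$ and $B=[0,7L]^d$, and let $\pi_B$ be the coordinatewise projection onto $B$. We write $u\in\mathbb{R}^d$ as $(u',u'')$ with $u'\in\mathbb{R}^4$.

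\begin{theorem} \label{map} {\bf (Attracting Fixed Sets)}
For each instance of {\sc Brouwer} there are a map $f:B\to B$, a number $\gamma\geq1/\poly$, and a set of {\rm centers} $c\in B\cap(100\mathbb{Z})^d$, each with a type $K_c\in\{K^+,K^-\}$, such that the following hold with $\mathcal K_c=c+(K_c\times\{0\})$.

(I) The map $f$ is computable and $\poly$-Lipschitz. In polynomial time one can decide whether a point is a center and, if so, find its type and a solution of the instance.

(II) If $w=c+u$ and $\dist(w,\mathcal K_c)\leq\rho$, then $w\in B$ and $f(w)=c+(r(u'),0)\in\mathcal K_c$.

(III) If $w\in B$ and $\dist(w,\mathcal K_c)>\rho$ for every center $c$, then $\|f(w)-w\|\geq\gamma$.
\end{theorem}

\begin{proof}
{\it Interpolation.} Use the standard triangulation of $B$. Its simplices have vertices $Lq^0,\dots,Lq^d$, where $q^k=q^{k-1}+e_{\tau(k)}$ are grid points and $\tau$ is a permutation of $\{1,\dots,d\}$. Let $G_0$ be affine on each simplex, with $G_0(Lq)=-Lg(q)$. Then $G_0$ is computable and $2d$-Lipschitz, and $w-G_0(w)\in B$ by convexity.

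Suppose the vertices of a simplex miss one of the vectors $g_j$. On that simplex $G_0=-L\sum_j\mu_jg_j$, where $\mu$ is a distribution with a zero entry. Two entries of $\mu$ differ by at least $1/d$, and the coordinates of $\sum_j\mu_jg_j$ are $\mu_{k-1}-\mu_d$. Hence $\|G_0\|\geq L/(2d)\geq1$ there.

The vertices of any other simplex solve the instance. The centers are the barycenters of these simplices. Their coordinates are multiples of $L/(d+1)=100$. A displacement $u$ changes each barycentric coordinate by at most $2\|u\|/L$, so the ball of radius $50$ about a center lies in its simplex.

{\it Normalizing the linear part.} Fix a center $c$ and write $g(q^k)=g_{\sigma(k)}$, where $\sigma$ permutes $\{0,\dots,d\}$. On the simplex of $c$ we have $G_0(c+u)=Du$, with $De_{\tau(k)}=g_{\sigma(k-1)}-g_{\sigma(k)}$.

The only linear relation among the $g_j$ is $\sum_jg_j=0$. So there is a matrix $P_\sigma$ with $P_\sigma g_j=g_{\sigma(j)}$ for all $j$. These matrices form a group, have entries in $\{0,\pm1\}$, and include the permutation matrices. Let $\Pi e_{\tau(k)}=e_k$, and let $N$ be the shift with $Ne_k=e_{k+1}$ for $k<d$ and $Ne_d=0$. Since $(I+\one\one^T)(I-N)e_k=g_{k-1}-g_k$, we get
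$$D=P_\sigma\,(I+\one\one^T)\,(I-N)\,\Pi .$$
Every even permutation is a product of $O(d)$ three-cycles, and $J=P_{(0\,1)}$. Hence each of $P_\sigma$ and $\Pi$ is a product of $O(d)$ matrices $Y$ from the group with $Y^3=I$, possibly followed by $J$. Fix a polynomial-time rule for choosing these factorizations.

Now move the factors of $D$ other than $J$ to the identity, one at a time, along line segments. For $0\leq t\leq1$,
\begin{align*}
((1-t)I+tY)^{-1}&=\frac{(1-t)^2I-t(1-t)Y+t^2Y^2}{(1-t)^3+t^3},\\
(I+t\one\one^T)^{-1}&=I-\frac{t\one\one^T}{1+td},\qquad (I-tN)^{-1}=\sum_{k<d}t^kN^k .
\end{align*}
At each moment, adjacent stationary factors from the group multiply to a single group element. The current matrix is therefore a product of a bounded number of matrices whose norms, and the norms of whose inverses, are $\poly$. This gives a computable $\poly$-Lipschitz path $D(t)$, $0\leq t\leq1$, with
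$$D(1)=D,\qquad D(0)\in\{I,J\},\qquad \|D(t)\|,\ \|D(t)^{-1}\|\leq\poly .$$
Put $K_c=K^+$ if $D(0)=I$, and $K_c=K^-$ if $D(0)=J$.

{\it Inserting the attractor.} Let $G=G_0$ outside the balls of radius $20$ about the centers. Inside the ball about $c$, put $t=\min\{1,(\|u''\|-1)_+\}$ and
$$G(c+u)=\begin{cases}
D(\|u\|/10-1)\,u, & 10\leq\|u\|\leq20,\\
u, & \|u\|\leq10,\ K_c=K^+,\\
\big((1-t)H(u')+tJu',\ u''\big), & \|u\|\leq10,\ K_c=K^-.
\end{cases}$$
When $\|u\|=10$, either $H(u')=Ju'$ or $t=1$, so the formulas agree. Thus $G$ is continuous, computable and $\poly$-Lipschitz. Define $f(w)=\pi_B(w-G(w))$. Part (I) follows. So does (II), by Lemma \ref{gadget}(2) and because $r(u')=0$ when $\|u'\|\leq\rho$.

For (III), we first bound $\|G\|$ from below on the simplex of a center. If $\|u\|\geq10$, the bound on $D(t)^{-1}$ gives $\|G\|\geq1/\poly$. Suppose $\|u\|\leq10$. If $K_c=K^+$ or $\|u''\|>\rho$, then $\|G\|>\rho$. Otherwise $t=0$ and $\dist(u',K^-)>\rho$, so $\|G\|\geq\rho'$. Finally, $\pi_B$ has no effect outside the balls, and the balls are at distance at least $30$ from the boundary of $B$. Hence $\|f(w)-w\|\geq\min\{1,\|G(w)\|\}$ everywhere.
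\end{proof}

\subsection{Encoding by Mixed Strategies} \label{sec3-3}

For $1\leq i\leq d$ let $V_i=\{-1,0,\dots,7L\}$. Its {\it facets} are the singletons, and $\{v\}$ has {\it label} $v$. The facets of $V_0$ are $\{0\}$, with label $0$, and the two-element subsets of $\{1,2,3,4\}$, each with label $1$. In every $V_i$, facets that intersect have the same label. A list of labels $(\ell_0,\dots,\ell_d)$ is {\it valid} if $c=(\ell_1,\dots,\ell_d)$ is a center and either $\ell_0=0$ or $K_c=K^-$.

Let $X$ be the set of tuples $z=(z_0,\dots,z_d)$ in which $z_i$ is a distribution on $V_i$. We regard $X$ as a subset of $\mathbb{R}^s$, where $s=\sum_i|V_i|$, with coordinates $z_a=z_i(v)$ for $a=(i,v)$. We call $z\in X$ {\it $\beta$-close} if there are facets $E_0,\dots,E_d$ with valid labels such that $z_i(E_i)\geq1-\beta$ for all $i$. For a center $c$ and a distribution $\xi$ on $V_0$, let $[c,\xi]\in X$ consist of $\xi$ and the point masses at $c_1,\dots,c_d$.

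Define the linear map $\Dec:\mathbb{R}^s\to\mathbb{R}^d$ by
$$\Dec(z)=\Big(\sum_{v\in V_i}v\,z_i(v)\Big)_{i=1}^d+(z_0(1),\dots,z_0(4),0,\dots,0).$$
For $w\in B$ define $\Enc(w)=z\in X$ as follows. For $1\leq k\leq4$ put
$$\zeta_k=(1-\dist(w_k,1+100\mathbb{Z}))_+,\qquad z_0(k)=\frac{\zeta_k}{\max\{1,\zeta_1+\dots+\zeta_4\}},$$
and give the remaining mass to $z_0(0)$. Then let $t=w-(z_0(1),\dots,z_0(4),0,\dots,0)$, and put $z_i(v)=(1-|v-t_i|)_+$ for $i\geq1$. This is a distribution on $V_i$ with mean $t_i$. We have
$$\Dec(\Enc(w))=w,\qquad \Enc(c+(\xi,0))=[c,\xi].$$
Finally, define
$$F=\Enc\circ f\circ\pi_B\circ\Dec:\ \mathbb{R}^s\to X .$$
This map is computable and has a Lipschitz constant $\Lambda\leq\poly$. Choose $\theta$ and $\kappa$, reciprocals of polynomially bounded integers, such that
$$\theta\leq1/100,\qquad 2\theta\|\Dec\|\leq\rho,\qquad 8\kappa s\leq\theta,\qquad 2\kappa s\|\Dec\|<\gamma .$$

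\begin{lemma} \label{code}
Let $z\in X$.

(1) If $z_a-F(z)_a\leq2\kappa$ for every coordinate $a$, then $z$ is $\theta/2$-close.

(2) If $z$ is $2\theta$-close, with center $c$, then $F(z)_{(i,c_i)}=1$ for $1\leq i\leq d$.

(3) If in addition $z=[c,z_0]$ and $v$ maximizes $z_0(v)$, then $F(z)_{(0,v)}\geq z_0(v)$.
\end{lemma}

\begin{proof}
(1): The differences $z_a-F(z)_a$ sum to zero, so $\|z-F(z)\|\leq2\kappa s$. Let $w=\pi_B(\Dec z)$. Since $\Dec F(z)=f(w)\in B$,
$$\|w-f(w)\|\leq\|\Dec z-\Dec F(z)\|<\gamma .$$
By Theorem \ref{map}, $F(z)=[c,\xi]$ for a center $c$ and some $\xi\in K_c$. This point is $0$-close. Facets have at most two elements, so $z$ is $4\kappa s$-close.

(2) and (3): Conditioning each $z_i$ on its facet $E_i$ changes each coordinate by at most $2\theta$, and gives a point $[c,\xi]$ with $\xi\in K_c$. So $\Dec z=c+u$ is within $\rho$ of $\mathcal K_c$, and $F(z)=[c,r(u')]$. If $z=[c,z_0]$, then $u'=z_0$ and (\ref{heavy}) applies.
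\end{proof}

\section{Polymatrix Games with Costless Equilibria} \label{sec4}

In a {\it bipartite cost game} the players are divided into side 1 and side 2, and each minimizes her expected cost. The cost of an action is a nonnegative linear combination of the probabilities of actions on the other side. A nonnegative constant has this form, since any one player's probabilities sum to one. For a mixed profile, let $\cost$ be the sum of the players' expected costs and $\reg$ the sum of their regrets.

\begin{theorem} \label{polym} {\bf (Hardness at Zero Cost)}
An instance of {\sc Brouwer} can be mapped in polynomial time to a bipartite cost game, with rational coefficients at most $\Gamma\leq\poly$, such that:

(I) Every mixed profile satisfies $\cost\leq\poly\cdot\reg$. In particular, every player has cost zero in every NE.

(II) For some $\varepsilon_0\geq1/\poly$, every profile with $\reg\leq\varepsilon_0$ yields a solution of the instance in polynomial time.
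\end{theorem}

The strategies of $d+1$ {\it state players} will represent a point $z\in X$. A {\it verifier} raises an alarm unless $z$ is near a solution. The alarm activates {\it controllers}, which push $z$ toward $F(z)$. Controllers incur costs, so they must be idle in equilibrium. Near a solution, $z$ is held in place at no cost by other players, called {\it latches}. This is possible because the fixed sets of $f$ attract.

\subsection{The Players} \label{sec4-1}

Choose $h$ and $\eta$, reciprocals of polynomially bounded integers, such that
$$(1+\Lambda)h\leq\kappa,\qquad \eta\leq\theta/4,\qquad \eta\leq\frac{h^2}{2(s+1)} .$$
Some actions below {\it output} a value. The action {\it idle} outputs nothing.

\medskip
\noindent{\bf Latches (side 2).} For $0\leq i\leq d$, latch $i$ chooses a facet $E$ of $V_i$, at cost $z_i(V_i\setminus E)$.

\medskip
\noindent{\bf Sensors (side 2).} Sensor $i$ has the same actions and costs as latch $i$, and a facet outputs its label. The sensor may also be idle, at cost $\theta$.

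\medskip
\noindent{\bf The verifier.} This is a circuit of gate players, described below, whose inputs are the sensors. Its output gate is on side 1 and computes $1$ if and only if the labels are valid. The {\it alarm} $\omega$ is the probability that this gate does not output $1$.

\medskip
\noindent{\bf Rounders (side 2).} For $0\leq j\leq s$ and each coordinate $a$, rounder $(j,a)$ may choose and output any $t\in h\big(\mathbb{Z}+\frac{j}{s+1}\big)\cap[-1,2]$, at cost
\begin{equation} \label{round}
1+z_a(1-t)^2+(1-z_a)t^2=1+(t-z_a)^2+z_a(1-z_a).
\end{equation}
She may also be idle, at cost $2\omega$.

\medskip
\noindent{\bf Controllers.} Controller $j$ is a circuit of gate players whose inputs are the $s$ rounders $(j,\cdot)$. It has an output gate $(j,a)$ on side 2 for each $a$. On input $\tilde z\in\mathbb{R}^s$, this gate computes $1$ if and only if $\tilde z_a-F(\tilde z)_a>\kappa$.

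\medskip
\noindent{\bf State players (side 1).} For $0\leq i\leq d$, state player $i$ has action set $V_i$ and strategy $z_i$. Her action $v$, with $a=(i,v)$, costs
$$\Pr[\text{latch $i$ chooses a facet not containing $v$}]+2\sum_{j=0}^s\Pr[\text{gate $(j,a)$ outputs $1$}].$$
We call the second term the {\it penalty} on $a$.

\medskip
\noindent{\bf Gates.} A gate reads one or two players on the opposite side. She is either idle or makes a {\it claim}, which names one possible output for each player she reads. A claim outputs the gate's function of the named values. The {\it error} of a claim is the sum, over the players read, of the probability that the player does not output the named value. The costs are:
\begin{center}
\begin{tabular}{l|c|c}
 & claim & idle\\ \hline
verifier gate & error & $1/4$\\
controller gate & $1+{}$error & $\frac54\Pr[\text{the first player read is not idle}]$
\end{tabular}
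\end{center}

These circuits can be built in polynomial time. Each sensor or rounder has polynomially many outputs, so one-input gates can extract their bits, and Boolean gates do the rest. Add dummy gates so that every output gate is reachable from every input of its circuit. Put all these gates on side 2, and subdivide every wire by an identity gate on side 1. Append one more identity gate, on side 1, to the verifier. The result is a bipartite cost game with polynomially bounded coefficients.

\subsection{Characterization of the Equilibria} \label{sec4-2}

\begin{proof}[Proof of Theorem \ref{polym}]
In Steps 1 to 4 we fix an {\it $\eta$-well-supported} profile. This means that every action played with positive probability costs at most $\eta$ more than that player's cheapest action.

\medskip
{\it Step 1: the circuits.} Each of the following holds by induction along a circuit.

(C1) If an output gate outputs a value with positive probability, then each input player of its circuit outputs some value with probability above $1/2$, and the gate's value is the correct one for those inputs. Indeed, comparison with idle shows that a played claim has error at most $1/4+\eta<1/2$.

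(C2) If each input player outputs a single value with probability one, then every gate makes the correct claim with probability one. Indeed, that claim is cheaper than idle by $1/4$, and cheaper than any other claim by at least $1$. In the verifier it costs zero.

(C3) If all inputs of a controller are idle with probability one, then so are all its gates, at cost zero. Indeed, idle costs $0$ and a claim costs at least $1$.

\medskip
{\it Step 2: two consequences.} By (\ref{round}), any number $t$ played by rounder $(j,a)$ satisfies $(t-z_a)^2\leq h^2/4+\eta\leq h^2$. So any vector $\tilde z$ of numbers played by the rounders $(j,\cdot)$ satisfies
\begin{equation} \label{err}
\big|(\tilde z_a-F(\tilde z)_a)-(z_a-F(z)_a)\big|\leq(1+\Lambda)h\leq\kappa\quad\text{for all $a$.}
\end{equation}
Together with (C1), this gives:

(P) If $z_a\leq F(z)_a$, then the penalty on $a$ is zero.

Next suppose $z$ is $\theta/2$-close, with facets $E_i$. Then sensor $i$ is never idle, because $\theta/2+\eta<\theta$. Every facet she plays has $z_i$-mass at least $1-\theta$, so it meets $E_i$ and has the same label. Hence (C2) gives:

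(S) If $z$ is $\theta/2$-close, then $\omega=0$ and all verifier gates have cost zero.

\medskip
{\it Step 3: $\omega<1$.} Suppose $\omega=1$. The midpoints of consecutive points of grid $j$ lie in $h(\mathbb{Z}+\frac12+\frac{j}{s+1})$. These $s+1$ sets partition an arithmetic progression of step $h/(s+1)$. So each of the $s$ numbers $z_a$ is at distance less than $h/(2s+2)$ from at most one of the sets. Choose $j$ such that every $z_a$ is at distance at least $h/(2s+2)$ from set $j$.

For rounder $(j,a)$, the grid point nearest to $z_a$ is then cheaper than every other grid point by at least $h^2/(s+1)>\eta$. It costs at most $5/4+h^2/4$, while idle costs $2$. So all these rounders play pure strategies, and (C2) applies to controller $j$.

Suppose $z_a-F(z)_a>2\kappa$ for some $a=(i,v)$. Then $z_a>0$, and by (\ref{err}) this action costs at least $2$. But $z_i$ and the $i$th component of $F(z)$ are both distributions. So state player $i$ has an action $a'$ with $z_{a'}\leq F(z)_{a'}$, and by (P) it costs at most $1$. This is impossible in an $\eta$-well-supported profile. Hence Lemma \ref{code}(1) applies, and (S) gives $\omega=0$, a contradiction.

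\medskip
{\it Step 4: the costs.} Since $\omega<1$, (C1) shows that the sensors play, with positive probability, facets $E_0,\dots,E_d$ with valid labels. Each of these costs at most $\theta+\eta$. So $z$ is $2\theta$-close, with some center $c$.

Let $i\geq1$. Latch $i$ plays only $\{c_i\}$. By Lemma \ref{code}(2) and (P), the action $c_i$ of state player $i$ costs $0$. Her other actions cost at least $1$. Thus $z=[c,z_0]$, and state player $i$, latch $i$ and sensor $i$ all have cost zero.

Now let $v$ maximize $z_0(v)$. A facet that omits $v$ costs latch $0$ at least $1/5>2\theta+\eta$, so she never plays it. By Lemma \ref{code}(3) and (P), the action $v$ of state player $0$ costs $0$. The expected cost of state player $0$ therefore equals her regret, say $\varrho$, and $\varrho\leq\eta$. On the other hand,
$$\varrho\ \geq\ \sum_E\Pr[\text{latch $0$ plays $E$}]\;z_0(V_0\setminus E)\ \geq\ \min_Ez_0(V_0\setminus E).$$
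A facet attaining this minimum meets $E_0$, so it has the same label. Hence $z$ is $\eta$-close. By (S), $\omega=0$ and the verifier has cost zero. All rounders are then idle at cost zero, and by (C3) so are all controller gates.

Only state player $0$, latch $0$ and sensor $0$ remain. The last two each have an action of cost at most $\varrho$, so each pays at most $\varrho$ plus her own regret. We conclude that
\begin{equation} \label{three}
\text{every $\eta$-well-supported profile has $\cost\leq3\reg$, and $z=[c,z_0]$ for a center $c$.}
\end{equation}

\medskip
{\it Step 5: arbitrary profiles.} Put $\varepsilon_0=\eta^2/(16\Gamma)$, and take a profile with $\reg=\varepsilon\leq\varepsilon_0$. Consider the actions that cost over $\eta/2$ more than their player's cheapest action. Their probabilities sum to at most $2\varepsilon/\eta$. Move this mass to cheapest actions. The profile moves by at most $4\varepsilon/\eta$ in $\ell_1$, so the cost of each action changes by at most $4\Gamma\varepsilon/\eta\leq\eta/4$.

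The new profile is therefore $\eta$-well-supported. By (\ref{three}) it gives a center, which proves (II). Both $\cost$ and $\reg$ are $\poly$-Lipschitz, so (\ref{three}) also gives $\cost\leq\poly\cdot\varepsilon$ for the original profile. If instead $\reg>\varepsilon_0$, then (I) holds because $\cost\leq\poly$ for every profile.
\end{proof}

\section{From Many Players to Two} \label{sec5}

We now let Row act for side 1 and Column for side 2. Each also chooses Lagrange multipliers for the constraints that the opponent's strategies be distributions. The multipliers enter only through a transfer between the two players, so they do not affect the total payoff.

\begin{proof}[Proof of Theorem \ref{main}]
Take the game of Theorem \ref{polym}, with $T_1$ and $T_2$ players on the two sides, and put $T=T_1+T_2$. Concatenate the strategies on the two sides into vectors $\ba$ and $\bb$. Let $N_1,N_2$ be the matrices that sum each player's block. The mixed profiles are then the pairs $\ba,\bb\geq0$ with $N_1\ba=\one$ and $N_2\bb=\one$. The total costs of the two sides are $\ba^TA_1\bb$ and $\ba^TA_2\bb$, where $A_1,A_2$ have entries in $[0,\Gamma]$.

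The pure strategies of Row and Column are the vertices of the polytopes
$$\{(\ba,\mu):\ \ba\geq0,\ \mu\in\mathbb{R}^{T_2},\ |\ba|_1+|\mu|_1\leq2T\},\qquad
\{(\bb,\nu):\ \bb\geq0,\ \nu\in\mathbb{R}^{T_1},\ |\bb|_1+|\nu|_1\leq2T\}.$$
Each vertex is $\pm2T$ times a unit vector, so there are polynomially many. Put $M=16\Gamma T^2+4$. The payoffs of Row and Column are
$$U=-\ba^TA_1\bb-Z,\qquad V=-\ba^TA_2\bb+Z,\qquad\text{where}\quad Z=M\big(\nu^T(N_1\ba-\one)-\mu^T(N_2\bb-\one)\big).$$
These are affine in each player's point, so we may identify a mixed strategy with its mean in the polytope. Everywhere $U+V\leq0$ and $|U|,|V|\leq W$, for an integer $W\leq\poly$.

Consider an $\varepsilon$-NE of this game with $\varepsilon\leq1$. Row can deviate to a point $(\ba',\mu')$ with $N_1\ba'=\one-\sgn\nu$ and $\mu'=\sgn(N_2\bb-\one)$, since its $\ell_1$ norm is at most $2T_1+T_2$. Column has the symmetric deviation. Hence
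\begin{align*}
U+\varepsilon&\geq-4\Gamma T^2+M\big(|\nu|_1+|N_2\bb-\one|_1\big),\\
V+\varepsilon&\geq-4\Gamma T^2+M\big(|\mu|_1+|N_1\ba-\one|_1\big).
\end{align*}
Adding these and using $U+V\leq0$ gives
$$|\mu|_1+|\nu|_1+|N_1\ba-\one|_1+|N_2\bb-\one|_1\leq1/2 .$$
In particular $|\ba|_1+|\mu|_1\leq T_1+1/2$. So Row can also keep $\ba$ and add $\sgn(N_2\bb-\one)$ to $\mu$. This deviation and the symmetric one show that
$$M|N_2\bb-\one|_1\leq\varepsilon,\qquad M|N_1\ba-\one|_1\leq\varepsilon,\qquad\text{and hence}\quad|Z|\leq\varepsilon/2 .$$

Every block of $\ba$ and $\bb$ has sum at least $1/2$. Normalize the blocks to get a mixed profile $(\bar\ba,\bar\bb)$ of the cost game. Then $|\ba-\bar\ba|_1$ and $|\bb-\bar\bb|_1$ are at most $\varepsilon/M$. Each of these two replacements changes a bilinear cost term by at most $2\Gamma T\varepsilon/M\leq\varepsilon/4$. Therefore
\begin{equation} \label{pay}
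|U+\bar\ba^TA_1\bar\bb|\leq\varepsilon,\qquad|V+\bar\ba^TA_2\bar\bb|\leq\varepsilon .
\end{equation}
Let $\ba'$ be any mixed profile of side 1. Row's deviation to $(\ba',0)$ makes $Z=0$, so $-\ba'^TA_1\bb\leq U+\varepsilon$. By (\ref{pay}),
$$\bar\ba^TA_1\bar\bb\leq\ba'^TA_1\bar\bb+3\varepsilon .$$
Thus the regrets on side 1 sum to at most $3\varepsilon$. The same holds on side 2, so $(\bar\ba,\bar\bb)$ has $\reg\leq6\varepsilon$.

Theorem \ref{polym}(I) and (\ref{pay}) now give $|U|,|V|\leq\poly\cdot\varepsilon$. This bound also holds for $\varepsilon>1$, because $W\leq\poly$. If $6\varepsilon\leq\varepsilon_0$, then Theorem \ref{polym}(II) gives a solution of the instance.

Put $R=\frac12+\frac{U}{2W}$ and $C=\frac12+\frac{V}{2W}$. The entries lie in $[0,1]$, and (I) holds. We have shown that for some $P\leq\poly$, every $\varepsilon$-NE of $(R,C)$ has both payoffs within $P\varepsilon$ of $1/2$, and it yields a solution when $\varepsilon\leq1/P$. Duplicate rows and columns until the game is $n\times n$ with $n\geq\max\{P,P^{1/\delta}\}$. For fixed $\delta$ this takes polynomial time. Merging duplicates preserves payoffs and regrets, so (II) and (IV) hold.

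For (III), the weights $\alpha=(\frac12,\frac12)$ give $\lambda^*\leq1/2$. Every NE pays both players $1/2$, so $\lambda_*\geq1/2$. The claim follows from Theorem \ref{TMR}.
\end{proof}

\begin{remark}
The strategies with means $(\ba,\mu)=0$ and $(\bb,\nu)=0$ also pay each player $1/2$. So in these games we know the payoffs of all equilibria, and we know an optimal solution of TMR that attains those payoffs by independent play. Finding an equilibrium is PPAD-hard all the same.
\end{remark}

\section{Games with Efficient Correlated Equilibria} \label{sec6}

A distribution $Q$ is a {\it correlated equilibrium} if
\begin{equation} \label{CE}
\sum_jq_{ij}(r_{kj}-r_{ij})\leq0\quad\text{for all }i,k,\qquad \sum_iq_{ij}(c_{il}-c_{ij})\leq0\quad\text{for all }j,l .
\end{equation}
It is {\it Pareto optimal} if no distribution on the cells gives both players at least as much and one player more.

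\begin{theorem} \label{corr} {\bf (Tractability Under Correlated Efficiency)}
Let $R,C$ be rational $m\times n$ matrices for which every correlated equilibrium is Pareto optimal. Then an exact NE can be computed in polynomial time.
\end{theorem}

\begin{proof}
Consider the following linear system in the unknowns $\lambda\in\mathbb{R}$, $\alpha_1,\alpha_2\geq1$ and $\beta_{ik},\beta'_{jl}\geq0$:
\begin{equation} \label{LP}
0\ \leq\ \lambda-\alpha_1r_{ij}-\alpha_2c_{ij}\ \leq\ \sum_k\beta_{ik}(r_{kj}-r_{ij})+\sum_l\beta'_{jl}(c_{il}-c_{ij})\qquad\text{for all }i,j .
\end{equation}
The left-hand inequalities are those of the linear program for $\lambda^*$ in \cite{Kal}.

We first show that (\ref{LP}) is feasible. The payoff pairs of correlated equilibria form a convex subset of the polygon of all pairs $(\widehat R[Q],\widehat C[Q])$. Take a point in the relative interior of this subset. Being a Pareto optimal point of a polygon, it maximizes a linear function with strictly positive weights, which we scale so that $\alpha_1,\alpha_2\geq1$. Let $\lambda$ be the maximum value. Because the point is relatively interior, every correlated equilibrium attains $\lambda$. Thus $d_{ij}=\lambda-\alpha_1r_{ij}-\alpha_2c_{ij}$ is nonnegative, and $\sum d_{ij}q_{ij}\leq0$ for every $Q\geq0$ satisfying (\ref{CE}). Farkas' lemma now supplies $\beta$ and $\beta'$.

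Compute any solution of (\ref{LP}), and let $D=(d_{ij})$ be its matrix of middle terms. Let $L_1$ and $L_2$ have off-diagonal entries $\beta_{ik}$ and $\beta'_{jl}$, and zero row sums. Then
$$0\leq D\leq L_1R+CL_2^T .$$
For small $t>0$ the matrices $I+tL_1$ and $I+tL_2$ are stochastic. Hence the polytopes
$$X_0=\{x\in S_m:x^TL_1=0\},\qquad Y_0=\{y\in S_n:y^TL_2=0\}$$
are nonempty. On $X_0\times Y_0$ we have $x^TDy=0$, that is, $\alpha_1R[p]+\alpha_2C[p]=\lambda$. By linear programming, compute a saddle point $(x_*,y_*)$ of $x^TRy$ on $X_0\times Y_0$. Then $x_*$ is a best reply for Row within $X_0$, and $y_*$ is a best reply for Column within $Y_0$.

It remains to consider deviations outside these polytopes. Since $L_2^Ty_*=0$, we have $L_1Ry_*\geq Dy_*\geq0$. With $P=I+tL_1$, it follows that $P^kRy_*\geq Ry_*$ for all $k\geq0$. For any $x\in S_m$, the averages of the vectors $x^TP^k$ converge to some $\bar x^T$ with $\bar x\in X_0$. Therefore
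$$x^TRy_*\leq\bar x^TRy_*\leq x_*^TRy_* .$$
The argument for Column is symmetric, so $(x_*,y_*)$ is an NE.
\end{proof}

\begin{remark}
A smoothness certificate of full efficiency forces every correlated equilibrium to maximize the total payoff \cite{Rough}. So Theorem \ref{corr} covers the bimatrix games with an exact certificate of the kind used in \cite{AS}, and it needs no bound on the smoothness parameters. It does not extend to three players unless PPAD is solvable in polynomial time, since in a constant-sum game every distribution is Pareto optimal.
\end{remark}

\begin{example}
Let
$R=\begin{bmatrix}1&0\\0&0\end{bmatrix}$ and $C=\begin{bmatrix}0&-1\\1&1\end{bmatrix}$.
The inequalities (\ref{CE}) force $q_{12}=q_{21}=0$, so every correlated equilibrium has the maximum total payoff $1$. There are exactly two Nash Equilibria, the diagonal cells, with payoffs $(1,0)$ and $(0,1)$. Thus the games in Theorem \ref{corr}, unlike constant-sum games, need not have a convex set of equilibria or a single equilibrium payoff.
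\end{example}

\section*{Final Remarks}

The hardness of bimatrix Nash Equilibrium does not depend on the inefficiency of equilibria. It persists when every equilibrium maximizes the total payoff, divides it equally, and solves the Trilinear Minimax Relaxation. Linear programming does suffice when efficiency holds for all correlated equilibria, because efficiency then has the dual certificate (\ref{LP}).

Three questions remain. First, our hardness is for accuracy $1/n$, and we do not know whether fully efficient games admit a polynomial-time approximation scheme. Second, we do not know whether the factor $n^\delta$ in Theorem \ref{main}(II) can be replaced by a constant. Third, our games are degenerate. By Section \ref{sec2-2}, PPAD-hardness for nondegenerate fully efficient games would imply PPAD-hardness for games with a unique equilibrium.

\end{document}
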